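# How Much of the Auxiliary Network Do We Need? Large Covariance Matrix Estimation under Partial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auxiliary networks seldom cover every firm. We estimate an $N\times N$ covariance matrix from $T$ independent sub-Gaussian observations when the network of non-negligible covariances is observed only among a random fraction $\pi$ of the firms. The network is assumed to be clustered: each firm has at most $k$ firms within two links, and only boundedly many of these can be mutually unlinked. We construct a polynomial-time estimator whose operator norm error is $\min\{k,\sqrt{k/\pi}\}/\sqrt T$, up to logarithms and a bias from covariances outside the network. Any fixed coverage fraction therefore gives the rate of a fully known network, up to logarithms, including for firms about which the network says nothing. Under the planted clique hypothesis, no polynomial-time estimator improves this rate by a power of $N$, when the parameters are powers of $N$, $k<T$, and $k\max\{k,\sqrt T\}$ is polynomially smaller than $N$. Exhaustive search attains $\sqrt{k\log N/T}$ with no network data, so the value of coverage in this model is computational, up to logarithms. The clustering condition cannot be dropped.

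**Keywords:** Network; partial coverage; large covariance matrix; matrix completion; computational lower bound.

**JEL Classification:** C13, C55, C58, G11

## 1 Introduction

Industry codes, analyst reports and news articles indicate which firms move together. Ge et al. (2024) use such networks to guide the thresholding and banding of a large covariance matrix, and ask whether doing so is worthwhile. Their theory supposes that nearly all links of every firm are identified. Their data show how demanding this is. On average, their analyst network contains 1,326 stocks, against 2,336 in their industry classification. For a firm outside the database, every link is missing.

It is natural to expect that such a network cannot improve the rate of convergence. Operator norm error is at least the error on the submatrix of uncovered firms, and nothing has been recorded about them. If these firms have about $k$ neighbors each, thresholding estimates their submatrix with error of order $k\sqrt{\log N/T}$.

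We show that this expectation is wrong for clustered networks, a class that includes industry groups, hidden orderings and proximity networks in fixed dimension. If each firm is covered independently with probability $\pi$, the whole matrix can be estimated in polynomial time at the rate

$$
\frac{\min\{k,\sqrt{k/\pi}\}}{\sqrt T},\tag{1}
$$

up to logarithms (Theorem 1). The sample size needed for consistency falls from about $k^2$ to about $k/\pi$ as soon as a typical neighborhood contains more than one covered firm. No low-rank structure or lower bound on the nonzero covariances is assumed.

We call the estimator *Network Guided Completion*. Many individually undetectable covariances cause a large error only if they point in a common direction. Covered firms are a random sample of their neighborhood, so they reveal these directions, and each uncovered firm can then be tested against them. One round of tests is not enough, because the firms that remain undetected may share a new direction. We show that each round halves the number of directions that matter. This recovers the covariances between all firms and the covered ones, and a matrix completion formula supplies the rest.

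Three further results describe the limits of the method.

- Under the planted clique hypothesis, and in the parameter range of Theorem 2, no polynomial-time estimator beats (1) by a power of $N$.
- Without a limit on computation, the rate $\sqrt{k\log N/T}$ requires no network data (Proposition 1).
- For sparse networks that are not clustered, covering half of the firms improves on thresholding by at most a logarithmic factor, whatever the estimator (Proposition 2).

For clustered networks, then, we should augment because the network replaces a search that appears to be infeasible, and (1) gives the return on each additional covered firm.

**Literature Review:** Thresholding and banding originate with Bickel and Levina (2008a,b). Their minimax theory is due to Cai et al. (2010) and Cai and Zhou (2012). When the whole network is known, masking the sample covariance gives $\sqrt{k/T}$ up to logarithms (Levina and Vershynin, 2012; Chen et al., 2012). Fan et al. (2016) and Bien (2019) also use a network that includes every variable. Wagaman and Levina (2009) try to learn an ordering from the data. We know of no earlier result in which a network observed on some variables improves the operator norm rate for the others.

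The closest idea appears in sparse principal component analysis. Holtzman et al. (2020) and Ding et al. (2024) enumerate small sets of seed coordinates and extend them to the support of a single spike. We must handle many overlapping neighborhoods, each with arbitrary rank. Revealed labels are also studied in community detection (Kanade et al., 2016). Our last step is a ridge version of the Nyström method (Williams and Seeger, 2001; see also Cai et al., 2016). Its analysis uses row sampling bounds in the style of Rudelson and Vershynin (2007) and Cohen et al. (2017). The repeated removal of rows resembles spectral filtering (Diakonikolas et al., 2019).

Planted clique lower bounds for sparse principal components were developed by Berthet and Rigollet (2013), Gao et al. (2017), Brennan et al. (2018) and Brennan and Bresler (2019). We borrow their Gaussianization and rotation steps; see also Ma and Wu (2015). The new step in our reduction manufactures polynomially many revealed members of the hidden group from a single guessed vertex.

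Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. $X_{I,J}$ is a submatrix, and a dot denotes all indices. We write $\ell=\log N$, with $N\ge3$. The letter $A$ denotes an absolute constant that may change between occurrences.

## 2 Model Setup

### 2.1 Clustered Networks with Partial Coverage

We observe $\boldsymbol u_1,\dots,\boldsymbol u_T\in\mathbb R^N$ with covariance matrix $\Sigma=[\sigma_{ij}]$. A network $G$ is a symmetric relation on the $N$ firms in which each firm is linked to itself. Let $B(i)$ be the set of firms within two links of $i$.

The class $\mathcal U(k,b,\tau,M)$ consists of the pairs $(\Sigma,G)$ with $\|\Sigma\|\le M$ such that, for every $i$:

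(a) $|B(i)|\le k$;

(b) $B(i)$ contains at most $b$ firms that are pairwise unlinked;

(c) $\max_{j:(i,j)\notin G}|\sigma_{ij}|\le\tau/k$ and $\sum_{j:(i,j)\notin G}|\sigma_{ij}|\le\tau$.

Condition (b) expresses clustering. Disjoint groups have $b=1$. Linking firms whose positions in an ordering differ by at most $h$ gives $b=4$ and $k=4h+1$. Linking points of $\mathbb R^q$ that lie within a fixed distance gives $b\le5^q$, for any configuration of points. When $b$ is bounded, $k$ can be taken comparable to the largest degree.

Condition (c) allows small covariances outside the network. If $G$ is the Location Indicator Matrix of Ge et al. (2024), their class $\mathcal U_1$ satisfies (c) with $\tau=M\max\{kl,\,c_0l^{1-q}\}$ in their notation. Linked firms need not be correlated.

The auxiliary data consist of a set $Q$ of covered firms and the links of $G$ that have **both** ends in $Q$.

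### 2.2 Network Guided Completion

Set

$$
R=\lfloor\log_2N\rfloor+1,\qquad T_0=\Big\lfloor\frac{T}{2R+2}\Big\rfloor,\qquad p=\frac{\pi}{R+2},
$$

$$
\lambda=A_1\Big(M\sqrt{\frac{\ell}{T_0}}+\frac{\tau\sqrt{1+pk}}{k}\Big),\qquad
\gamma=A_2\lambda\sqrt{k\ell},\qquad
\delta=A_3R\gamma\sqrt{\frac bp}.\tag{2}
$$

Here $A_1,A_2,A_3$ are sufficiently large absolute constants. If $T_0<k\ell$, return $\widehat\Sigma=0$.

Otherwise, let $S^{(0)},\dots,S^{(2R+1)}$ be the second-moment matrices of disjoint batches of $T_0$ observations. Draw subsets $J,J',Q_1,\dots,Q_R$ of $Q$ as follows. Retain each covered firm with probability $\{1-(1-p)^{R+2}\}/\pi$. Give each retained firm $R+2$ independent Bernoulli($p$) membership indicators, conditioned not to be all zero. Under Assumption 3 below, the subsets are independent, and each contains every firm independently with probability $p$.

**Step 1 (Thresholding).** Let $\widetilde\Sigma_{ij}=S^{(0)}_{ij}\mathbf 1\{|S^{(0)}_{ij}|>\lambda\}$. If $pk<18\ell$, return $\widetilde\Sigma$. Otherwise put $Y^{(m)}=S^{(m)}-\widetilde\Sigma$.

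**Step 2 (Cells).** Scanning $J$ in index order, choose a maximal set of pairwise unlinked *centers*. Assign each firm of $J$ to the first center linked to it. This partitions $J$ into cells $V_c$. Let $\Gamma_c$ be the set of all firms linked to some member of $V_c$. The set $\Gamma_c$ is unknown, but $\Gamma_c\cap Q$ is observed.

**Step 3 (Attachment).** For each cell, start with $H_c=\emptyset$. For $r=1,\dots,R$:

1. Form the matrix $p^{-1/2}Y^{(2r-1)}_{(\Gamma_c\cap Q_r)\setminus H_c,\;V_c}$.
2. Let $P$ project onto the span of its right singular vectors with singular value above $3r\gamma$, and let $\rho$ be the rank of $P$.
3. Add to $H_c$ every firm $i$, covered or not, for which $\|Y^{(2r)}_{i,V_c}P\|>\lambda\sqrt\rho$.

Let $\widehat C$ be the $N\times|J|$ matrix that equals $p^{-1/2}Y^{(2R+1)}$ on $\bigcup_cH_c\times V_c$ and is zero elsewhere. Let $\widehat U$ be the $|J'|\times|J|$ matrix that equals $p^{-1}Y^{(2R+1)}$ on $\bigcup_c(\Gamma_c\cap J')\times V_c$ and is zero elsewhere. Repeat Steps 2 and 3 with $J'$ in place of $J$ to obtain $\widehat C'$.

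**Step 4 (Completion).** Return

$$
\widehat\Sigma=\widetilde\Sigma+\tfrac12\big(\widehat E+\widehat E^\intercal\big),\qquad
\widehat E=\widehat C\,\big(\widehat U^\intercal\widehat U+\delta^2I\big)^{-1}\widehat U^\intercal\,\widehat C'^{\,\intercal}.\tag{3}
$$

The procedure requires $O(N\log N)$ singular value decompositions and one matrix inversion.

### 2.3 Conditional Sparsity

In applications, $\boldsymbol u_t$ is the idiosyncratic term of a model $\boldsymbol y_t=\boldsymbol\beta_0+\boldsymbol B\boldsymbol f_t+\boldsymbol u_t$ with $K_f$ observed factors. Suppose the errors are Gaussian and independent of the factors. Project the $T$ observations on an orthonormal basis of the orthogonal complement of the regressors. This produces $T-K_f-1$ independent $N(0,\Sigma)$ vectors. Theorem 1 therefore applies to the idiosyncratic covariance matrix with $T-K_f-1$ in place of $T$.

## 3 Main Results

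### 3.1 Theoretical Results

**Assumption 1.** *The vectors $\boldsymbol u_t$ are independent and identically distributed with mean zero, and $E\exp(v^\intercal\boldsymbol u_t)\le\exp(M\|v\|^2/2)$ for all $v$.*

**Assumption 2.** *$(\Sigma,G)\in\mathcal U(k,b,\tau,M)$, with $k,b,\tau,M$ known.*

**Assumption 3.** *Each firm belongs to $Q$ with known probability $\pi\in(0,1]$, independently of the other firms and of the observations.*

**Remark:** Assumption 1 is stronger than the mixing condition of Ge et al. (2024). Assumption 3 replaces their requirement that few links be missed in each row. Unequal coverage probabilities are allowed if they are known and at least $\pi$, since $Q$ can then be thinned.

#### 3.1.1 Convergence of the Estimator

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-A/N$,*

$$
\|\widehat\Sigma-\Sigma\|\le A\sqrt b\,(\log N)^3\left(M\,\frac{\min\{k,\sqrt{k/\pi}\}}{\sqrt T}+\tau\right).\tag{4}
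$$

**Remark:** For fixed $\pi$, $b$ and $M$, and $\tau=0$, the bound is $\sqrt{k/T}$ up to logarithms. This is the order of the error for a single known group of $k\le T$ firms with unrestricted covariance (Cai et al., 2010).

Entrywise use of the network does not achieve this. Take a threshold $\lambda_0$ equal to a large multiple of $\sqrt{\log N/T}$, and a large group of $k\le1/\lambda_0$ firms whose covariances all equal $\lambda_0/2$. With high probability, thresholding sets every covariance between uncovered members to zero. Its error is then of order $k\lambda_0$ for every $\pi\le1/2$.

#### 3.1.2 Optimality among Polynomial-Time Estimators

Let $\mathbb G(n)$ be the random graph on $n$ vertices with edge probability $1/2$. Let $\mathbb G(n,K)$ be the same graph with a clique added on $K$ uniformly chosen vertices.

**Assumption 4 (Planted clique hypothesis).** *For every $\eta>0$ and every sequence $(n,K)$ with $n\to\infty$ and $K\le n^{1/2-\eta}$, the sum of the two error probabilities of any randomized polynomial-time test of $\mathbb G(n)$ against $\mathbb G(n,K)$ has lower limit at least one.*

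As is customary, algorithms may use real arithmetic and draw Gaussian variables. Ma and Wu (2015) discuss discretization.

**Theorem 2.** *Suppose Assumption 4 holds. Fix $\beta>0$ and $0<\kappa<t$ with $\kappa+\max\{\kappa,t/2\}<1$. Put $T=\lfloor N^t\rfloor$, $k=\lfloor N^\kappa\rfloor$, $\pi=N^{-\beta}$ and*

$$
\psi=\min\Big\{1,\ \frac{k}{\sqrt T},\ \sqrt{\frac{k}{\pi T}}\Big\}.
$$

*For every $\eta>0$, every randomized polynomial-time estimator $\check\Sigma$ and all large $N$, there is $(\Sigma,G)\in\mathcal U(k,1,0,2)$ such that, for Gaussian observations and coverage as in Assumption 3,*

$$
P\big(\|\check\Sigma-\Sigma\|>N^{-\eta}\psi\big)\ge\tfrac12.
$$

**Remark:** The range includes all $\kappa<t\le1$ with $\kappa<1/2$. In this range, for bounded $b$ and $\tau=0$, Theorems 1 and 2 determine the exponent of the best polynomial-time rate at every coverage exponent $\beta$. Below $\pi=1/k$, coverage does not change the exponent. Above it, the rate is that of a fully known network with $\pi T$ observations.

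#### 3.1.3 The Roles of Computation and Clustering

**Proposition 1.** *Under Assumptions 1 and 2, if $k\log N\le T$, an exhaustive-search estimator that uses no network data has error at most $AbM\sqrt{k\log N/T}+2\tau$ with probability at least $1-1/N$.*

**Proposition 2.** *Let $\pi\le1/2$, let $d$ exceed an absolute constant, and let $N\ge d^2$. Consider Gaussian observations with $\|\Sigma\|\le2$, where $\Sigma$ is supported on a network in which each firm has at most $d$ other neighbors. Under Assumption 3, every estimator $\check\Sigma$ satisfies*

$$
\sup_{(\Sigma,G)}E\|\check\Sigma-\Sigma\|^2\ge A^{-1}\min\{1,d^2/T\}.
$$

**Remark:** Proposition 1 is a minimum-distance argument of the kind used for sparse spikes by Cai et al. (2015). It shows that the factor $\pi^{-1/2}$ in (4) is a cost of computation. Proposition 2 adapts the lower bound of Cai and Zhou (2012). It shows that sparsity alone does not let information pass from covered to uncovered firms.

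#### 3.1.4 Banding with a Partly Observed Ordering

Suppose that for an unknown ordering $\varpi$ of the firms,

$$
|\sigma_{ij}|\le c_0|\varpi(i)-\varpi(j)|^{-\alpha-1}\qquad(i\ne j),\tag{5}
$$

where $\alpha,c_0>0$ are known. Suppose that $\varpi(i)$ is observed only for $i\in Q$. Define

$$
\psi_\alpha=\min\big\{T^{-\alpha/(2\alpha+2)},\ (\pi T)^{-\alpha/(2\alpha+1)}\big\}.
$$

**Corollary 1.** *(i) Under Assumptions 1 and 3, with $M$ known, a polynomial-time estimator has error at most $A'(\log N)^3\psi_\alpha$ with probability at least $1-A/N$. The constant $A'$ depends only on $\alpha,c_0,M$.*

*(ii) Suppose Assumption 4 holds, $\alpha>1/2$, $M\ge2$, $T=\lfloor N^t\rfloor$ with $0<t\le1$, and $\pi=N^{-\beta}$ with $\beta>0$. Then the conclusion of Theorem 2 holds over the class (5), with $\psi_\alpha$ in place of $\psi$.*

**Remark:** The first exponent in $\psi_\alpha$ is the one that Ge et al. (2024) obtain for Network Guided Banding with the ranking of all firms. The second is the optimal exponent for a known ordering (Cai et al., 2010). On the class (5), a coverage fraction polynomially larger than $T^{-1/(2\alpha+2)}$ is enough to improve the first.

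### 3.2 Global Minimum Variance Portfolios

**Corollary 2.** *Let $\Sigma_y=\Phi+\Sigma$, where the common component $\Phi\succeq0$ is known and $\Sigma\succeq\rho_0I$. Suppose the right side of (4) equals $e<\rho_0$. On the event of Theorem 1, $\widehat\Sigma$ is positive definite. The minimum variance portfolio computed from $\Phi+\widehat\Sigma$ then has true variance at most $(1-e^2/\rho_0^2)^{-1}$ times the minimum.*

## 4 Conclusion

A clustered network need not include a firm in order to improve the estimation of its covariances. Covering a random fraction $\pi$ of the firms reduces the sample size needed in polynomial time from $k^2$ to $\min\{k^2,k/\pi\}$, up to logarithms. Under the planted clique hypothesis and in the range of Theorem 2, the resulting exponent cannot be improved.

We have not determined the best dependence on $b$ or on $\log N$, and we have not studied the estimator numerically. Unknown coverage probabilities, missed links among covered firms and serial dependence remain open.

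# Appendices

## A Proofs

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $S$ be the second-moment matrix of $n$ observations satisfying Assumption 1. Let $V,W$ be fixed matrices with $a$ and $a'$ orthonormal columns. For $x>0$, with probability at least $1-2e^{-x}$,*

$$
\|V^\intercal(S-\Sigma)W\|\le AM(\sqrt z+z),\qquad z=(a+a'+x)/n.
$$

***Proof.*** For unit vectors $v,w$, the product $(v^\intercal\boldsymbol u_t)(w^\intercal\boldsymbol u_t)$ has sub-exponential norm at most $AM$. Apply Bernstein's inequality and take a union bound over $1/4$-nets of the two unit spheres, of sizes at most $9^a$ and $9^{a'}$ (Vershynin, 2018, Sections 2.8 and 4.4). □

**Lemma 2.** *Let $X$ be a fixed matrix with at most $N$ rows and $2N$ columns, each row having norm at most $\mu$. Let $I$ contain each row independently with probability $p$. With probability at least $1-N^{-6}$, simultaneously for all unit vectors $v$,*

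$$
\big|\,p^{-1/2}\|X_{I,\cdot}v\|-\|Xv\|\,\big|\le A\mu\sqrt{\ell/p}.
$$

***Proof.*** Write $x_i^\intercal$ for the rows, $H=X^\intercal X$ and $\widehat H=p^{-1}\sum_{i\in I}x_ix_i^\intercal$. Put $z=40\ell$ and $\nu=z\mu^2/p$, where we may assume $\mu>0$. For $0<\epsilon\le1$, define

$$
D=(\epsilon H+\nu\epsilon^{-1}\mathrm{Id})^{-1/2},\qquad
W_i=\big(p^{-1}\mathbf 1\{i\in I\}-1\big)Dx_ix_i^\intercal D.
$$

Since $p^{-1}\|Dx_i\|^2\le\epsilon/z$, we have $\|W_i\|\le1/z$ and

$$
\sum_iEW_i^2\preceq(\epsilon/z)DHD\preceq z^{-1}\mathrm{Id}.
$$

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $q\times q$ matrices with $\|W_i\|\le u$ and $\|\sum EW_i^2\|\le w$ satisfy $P(\|\sum W_i\|>1)\le2q\exp\{-1/(2w+2u/3)\}$. Hence, except with probability $4Ne^{-3z/8}$,

$$
|v^\intercal(\widehat H-H)v|\le\epsilon\|Xv\|^2+\nu/\epsilon\quad\text{for all unit }v.
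$$

Take a union bound over the powers of two $\epsilon\in[N^{-1/2},1]$.

Let $y=\|Xv\|\le\mu\sqrt N$ and $\widehat y=(v^\intercal\widehat Hv)^{1/2}$. If $y\le\sqrt\nu$, the choice $\epsilon=1$ gives $\widehat y\le\sqrt{3\nu}$. Otherwise choose $\epsilon\in[\sqrt\nu/y,2\sqrt\nu/y)$, which gives $|\widehat y^2-y^2|\le3\sqrt\nu\,y$. In both cases $|\widehat y-y|\le3\sqrt\nu$. □

**Lemma 3.** *The cells of Step 2 satisfy $V_c\subset\Gamma_c\subset B(c)$. If a matrix $X$ is supported on $\bigcup_c\Gamma_c\times V_c$, then $\|X\|\le\sqrt b\,\max_c\|X_{\cdot,V_c}\|$.*

***Proof.*** The inclusions hold because every member of $V_c$ is linked to itself and to $c$. If $i\in\Gamma_c$, then $c\in B(i)$. The centers are pairwise unlinked, so each $i$ belongs to at most $b$ of the sets $\Gamma_c$. For a unit vector $x$,

$$
\|x^\intercal X\|^2=\sum_c\|x_{\Gamma_c}^\intercal X_{\Gamma_c,V_c}\|^2
\le\max_c\|X_{\cdot,V_c}\|^2\sum_c\|x_{\Gamma_c}\|^2
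\le b\max_c\|X_{\cdot,V_c}\|^2.\qquad\square
$$

### A.2 Proof of Theorem 1

***Proof.*** If $T_0<k\ell$, then $T\le Ak\ell^2$. The right side of (4) is then at least $M$, and the zero estimator suffices. Assume from now on that $T_0\ge k\ell$.

**Noise bounds.** Let $\Delta$ be the part of $\Sigma$ outside $G$, so that $\|\Delta\|\le\tau$. Put

$$
E=\Sigma-\Delta-\widetilde\Sigma,\qquad Z^{(m)}=S^{(m)}-\Sigma+\Delta,\qquad s=2pk\le k.
$$

Then $Y^{(m)}=E+Z^{(m)}$.

Fix sets with $|I|\le k$ and $|V|\le s$, and a projection $P$ of rank $\rho$ on $\mathbb R^V$. Condition (c) gives $\|\Delta_{I,V}\|\le(\tau/k)\sqrt{|I||V|}$. By Lemma 1 and the choice of $\lambda$, each of the following holds with probability at least $1-N^{-6}$:

$$
|Z^{(m)}_{ij}|\le\lambda,\qquad
\|Z^{(m)}_{I,V}\|\le\lambda\sqrt{\max\{|I|,|V|\}},\qquad
\|Z^{(m)}_{i,V}P\|\le\lambda\sqrt\rho.\tag{6}
$$

We apply (6) and Lemma 2 at most $AN^2\ell$ times. Each application is conditional on the variables that determine the sets and matrices involved. These variables are independent of the batch, or of the random subset, to which the bound is applied. We work on the event that all applications succeed.

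**Thresholding.** By the first bound in (6), $\widetilde\Sigma$ vanishes outside $G$. Thus $E$ is symmetric, is supported on $G$, and satisfies $|E_{ij}|\le2\lambda$. It depends only on batch 0, on which we condition.

If $pk<18\ell$, then $k\le A\ell\sqrt{k/\pi}$, and

$$
\|\widetilde\Sigma-\Sigma\|\le2k\lambda+\tau\le A\big(Mk\ell/\sqrt T+\sqrt\ell\,\tau\big)
$$

gives (4).

Suppose now that $pk\ge18\ell$. By Chernoff's inequality, each of $J,J',Q_1,\dots,Q_R$ meets each $B(i)$ in at most $s$ firms, except with total probability $(R+2)N^{-5}$. We add this to our event. In particular, $|V_c|\le s$.

**Attachment.** Fix a cell, and write $V=V_c$. If $i\notin\Gamma_c$, then $E_{i,V}=0$. By the last bound in (6), such a firm is never attached. Hence $H_c\subset\Gamma_c$ throughout.

Let $F_r$ be the set $\Gamma_c\setminus H_c$ at the start of round $r$, with $F_{R+1}$ its final value. Let $E_r=E_{F_r,V}$, and let $n_r$ be the number of singular values of $E_r$ above $(3r-1)\gamma$. We claim that

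$$
n_{r+1}\le n_r/2.\tag{7}
$$

The set $F_r$ is independent of $Q_r$, and the rows of $E_r$ have norm at most $2\lambda\sqrt s$. Let $\widehat Y$ be the matrix formed in round $r$. Lemma 2 and (6) give, for all unit $v$,

$$
\big|\|\widehat Yv\|-\|E_rv\|\big|\le A\lambda\sqrt{s\ell/p}+\lambda\sqrt{s/p}\le\gamma.\tag{8}
$$

For unit $v$ in the range of $P$, (8) gives $\|E_rv\|>(3r-1)\gamma$. Therefore $\rho\le n_r$.

For unit $v$ orthogonal to that range, (8) gives $\|E_rv\|\le(3r+1)\gamma$. Since $E_{r+1}$ is obtained from $E_r$ by deleting rows,

$$
\|E_{r+1}(I-P)\|\le(3r+1)\gamma.\tag{9}
$$

A firm $i\in F_{r+1}$ was not attached in round $r$, so (6) gives $\|E_{i,V}P\|\le2\lambda\sqrt\rho$. There are at most $k$ such firms. Hence

$$
\|E_{r+1}P\|_F^2\le4k\lambda^2\rho\le\gamma^2\rho/2.
$$

Thus $E_{r+1}P$ has at most $\rho/2$ singular values above $\gamma$. By (9) and Weyl's inequality, $E_{r+1}$ has at most $\rho/2$ singular values above $(3r+2)\gamma$. This proves (7).

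Since $n_1\le N<2^R$, we obtain $n_{R+1}=0$, that is, $\|E_{R+1}\|\le(3R+2)\gamma$.

**The sampled columns.** Define

$$
C=p^{-1/2}E_{\cdot,J},\qquad C'=p^{-1/2}E_{\cdot,J'},\qquad U=p^{-1}E_{J',J}.
$$

In the columns $V_c$, the matrix $\sqrt p\,(\widehat C-C)$ equals $Z^{(2R+1)}$ on the rows $H_c$. It equals $-E_{R+1}$ on the rows $\Gamma_c\setminus H_c$, and it is zero elsewhere. This block has norm at most $\lambda\sqrt k+(3R+2)\gamma$.

The corresponding block of $p(\widehat U-U)$ is $Z^{(2R+1)}_{\Gamma_c\cap J',V_c}$, of norm at most $\lambda\sqrt s$. Lemma 3, and the same argument for $J'$, yield

$$
\|\widehat C-C\|\le\delta,\qquad\|\widehat C'-C'\|\le\delta,\qquad\|\widehat U-U\|\le\delta.\tag{10}
$$

**Completion.** Condition on $J$. The rows of $C$ have norm at most $2\lambda\sqrt{2k}$, and $U=p^{-1/2}C_{J',\cdot}$. Lemma 2 gives $\|Cv\|\le\|Uv\|+\delta$ for all unit $v$. With (10), this gives $\|\widehat Cv\|\le\|\widehat Uv\|+3\delta$, and so

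$$
\widehat C^\intercal\widehat C\preceq18\big(\widehat U^\intercal\widehat U+\delta^2I\big).
$$

Put $W=\widehat C(\widehat U^\intercal\widehat U+\delta^2I)^{-1}\widehat U^\intercal$. The last display implies

$$
\|W\|\le\sqrt{18},\qquad
\|\widehat C-W\widehat U\|=\delta^2\big\|\widehat C(\widehat U^\intercal\widehat U+\delta^2I)^{-1}\big\|\le\sqrt{18}\,\delta.
$$

By (10), $\|C-WU\|\le10\delta$.

Now condition on $J'$ instead, and consider $X=[E,\ C']$. Its rows have norm at most $2\lambda\sqrt{3k}$. By the symmetry of $E$,

$$
p^{-1/2}X_{J,\cdot}=[C^\intercal,\ U^\intercal].
$$

Lemma 2 gives, simultaneously for all vectors $x$ and $z$,

$$
\|Ex+C'z\|\le\|C^\intercal x+U^\intercal z\|+\delta\big(\|x\|^2+\|z\|^2\big)^{1/2}.
$$

Because this bound is uniform, we may take $z=-W^\intercal x$, although $W$ depends on $J$. It follows that

$$
\|E-WC'^{\,\intercal}\|\le\|C-WU\|+\sqrt{19}\,\delta\le15\delta.
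$$

Since $\widehat E=W\widehat C'^{\,\intercal}$, (10) gives $\|\widehat E-E\|\le20\delta$. Therefore $\|\widehat\Sigma-\Sigma\|\le20\delta+\tau$.

Finally, (2) and $pk\ge1$ give

$$
\delta\le A\sqrt b\,\ell^{3/2}\Big(M\ell\sqrt{\frac{k}{pT}}+\tau\Big),\qquad
\sqrt{k/p}\le\min\big\{k,\ A\sqrt{k\ell/\pi}\big\}.
$$

This proves (4). □

### A.3 Proof of Theorem 2

***Proof.*** It suffices to treat small $\eta$. Suppose that, for infinitely many $N$, a polynomial-time estimator has error at most $N^{-\eta}\psi$ with probability at least $1/2$ at every member of the class. We may take its output to be symmetric. We construct a test that contradicts Assumption 4.

Put $\epsilon=\eta/3$ and

$$
K=\big\lceil\max\{k,\sqrt T\}\big\rceil,\qquad n=\lceil K^2N^\epsilon\rceil,\qquad m=\Big\lfloor\frac{kn}{4K}\Big\rfloor,
$$

$$
s=\lceil2\pi k+\ell\rceil,\qquad\theta=N^{-2\epsilon}\psi/k.
$$

For small $\eta$, the conditions on $\kappa$, $t$ and $\beta$ give

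$$
m=o(N),\qquad m\le n/4,\qquad T=o(n),\qquad TK/n\to\infty,\qquad s=o(k).
$$

Moreover, $n$ and $N$ are polynomially related, and $K\le n^{1/2-\eta'}$ for some $\eta'>0$. The definition of $\psi$ gives

$$
\theta n/K\le AN^{-\epsilon},\qquad s\theta^2T\le A\ell N^{-4\epsilon}.\tag{11}
$$

**Guessing.** Given a graph on $n$ vertices, call the first $m$ vertices *rows*, the next $T$ *columns*, and the others *spare*. Under $\mathbb G(n,K)$, let $D_r$ and $D_c$ be the sets of rows and columns in the clique. With probability tending to one,

$$
|D_r|=(1/4+o(1))k,\qquad|D_c|\ge TK/(2n),
$$

and at least $K/2$ spare vertices lie in the clique. Condition on such a location of the clique.

The test runs the procedure below for every possible value of $(|D_r|,|D_c|)$ and every choice of one spare vertex, called the *pivot*. A run is abandoned if any of its steps is undefined. There are polynomially many runs. We analyze one in which the two sizes are correct and the pivot lies in the clique.

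**Gaussianization.** Let $a=1/(2\ell)$, and let $\phi$ be the standard normal density. Let $f_1$ be the $N(a,1)$ density conditioned on $[-\ell,\ell]$. For large $N$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. Both can be sampled by rejection.

Replace each edge indicator $x$ between a row and a column, or between a row and the pivot, by a draw from $f_x$. A fair bit becomes $N(0,1)$, and a clique edge becomes a draw from $f_1$. The truncation probability is smaller than any power of $N$. Up to $o(1)$ in total variation, we obtain

$$
X=a\,\mathbf 1_{D_r}\mathbf 1_{D_c}^\intercal+Z\in\mathbb R^{m\times T},\qquad
w=a\,\mathbf 1_{D_r}+z\in\mathbb R^m,
$$

where $Z$ and $z$ are independent standard Gaussian arrays.

**Manufacturing known members.** Generate an $s\times T$ matrix $X_0$ with the law of $\sqrt\theta\,\mathbf 1f^\intercal+Z_0$, where $f\sim N(0,I_T)$ and $Z_0$ is independent standard Gaussian. In this model,

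$$
f\mid X_0\sim N\Big(\mu,\frac{I_T}{1+s\theta}\Big),\qquad
\mu=\frac{\sqrt\theta\,X_0^\intercal\mathbf 1}{1+s\theta}\sim N\Big(0,\frac{s\theta}{1+s\theta}I_T\Big).
$$

Independently draw a Haar orthogonal $T\times T$ matrix $O$, a variable $\chi\ge0$ with $\chi^2\sim\chi^2_T$, and a standard Gaussian $m\times T$ matrix $Z'$. Set

$$
c=\frac{\chi\sqrt\theta}{a\sqrt{(1+s\theta)|D_c|}},\qquad h=\frac{\sqrt\theta}{a}\,\mu,
$$

$$
X_1=cXO+wh^\intercal+Z'\big((1-c^2)I_T-hh^\intercal\big)^{1/2}.\tag{12}
$$

With probability tending to one, $\chi^2\le2T$ and $\|\mu\|^2\le2s\theta T$. In that case $c^2\le16\ell^2\theta n/K$ and $\|h\|^2\le8\ell^2s\theta^2T$. Both tend to zero by (11), so the square root in (12) exists.

Given $(X_0,O,\chi)$, the matrix $X_1$ has independent Gaussian entries of variance one. Its mean is

$$
\sqrt\theta\,\mathbf 1_{D_r}\Big(\mu+\frac{g}{\sqrt{1+s\theta}}\Big)^\intercal,\qquad
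g=\frac{\chi\,O^\intercal\mathbf 1_{D_c}}{\sqrt{|D_c|}}.
$$

The vector $g$ is $N(0,I_T)$ and independent of $X_0$. The vector in parentheses therefore has exactly the conditional law of $f$ given $X_0$.

Stack $X_1$, $X_0$ and $N-m-s$ rows of independent standard Gaussian noise. Let $D$ consist of $D_r$ and the $s$ rows of $X_0$. Up to $o(1)$ in total variation, the $T$ columns are independent with law

$$
N(0,\Sigma),\qquad\Sigma=I+\theta\,\mathbf 1_D\mathbf 1_D^\intercal.
$$

Let $G$ link all members of $D$ to each other, with no other links between distinct firms. Since $|D|\le k$ and $\theta k\le1$, we have $(\Sigma,G)\in\mathcal U(k,1,0,2)$.

**Coverage.** Independently draw $q_1\sim\mathrm{Bin}(|D|,\pi)$ and $q_2\sim\mathrm{Bin}(N-|D|,\pi)$. By Chebyshev's inequality, $q_1\le s$ and $q_2\le N-m-s$ with probability tending to one.

Declare $q_1$ rows of $X_0$ and $q_2$ of the added noise rows to be covered. All links among them are known. Now permute the $N$ indices uniformly at random.

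Given the counts, $(D,Q)$ is uniform among pairs with these counts. The counts themselves have the law required by Assumption 3. Up to $o(1)$ in total variation, we have therefore generated the model with a uniformly random $D$ and an independent coverage set. Run the estimator and undo the permutation.

**Finding the clique.** With probability at least $1/2-o(1)$,

$$
\|\check\Sigma-\Sigma\|\le N^{-\eta}\psi=o(\theta|D|).
$$

The leading eigenvector of $\Sigma$ is $v=\mathbf 1_D/\sqrt{|D|}$, and its eigenvalue gap is $\theta|D|$. By the Davis–Kahan inequality, a suitably signed leading eigenvector $\check v$ of $\check\Sigma$ satisfies $\|\check v-v\|=o(1)$.

Let $\check D_r$ be the set of row vertices $i$ with $|\check v_i|\ge1/(2\sqrt{|D|})$. Each misclassified row contributes at least $1/(4|D|)$ to $\|\check v-v\|^2$. Hence $|\check D_r\,\triangle\,D_r|=o(k)$.

Select the spare vertices, other than the pivot, that are adjacent to at least three quarters of $\check D_r$. Every such vertex in the clique is selected. The edges from the other spare vertices to the rows have not been used in this run. By Hoeffding's inequality, the probability that any of them is selected is at most $n\exp(-|\check D_r|/8)=o(1)$.

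The test declares a planted clique if some run selects a clique of size at least $K/3$. Its power is at least $1/2-o(1)$. Under $\mathbb G(n)$, no clique of that size exists with probability tending to one. This contradicts Assumption 4. □

### A.4 Proof of Proposition 1

***Proof.*** Let $\|X\|_{(k)}=\max_{|I|,|I'|\le k}\|X_{I,I'}\|$, and let $S$ be the second-moment matrix of all observations. By Lemma 1 and a union bound, with probability at least $1-1/N$,

$$
\|S-\Sigma\|_{(k)}\le\omega:=AM\sqrt{k\ell/T}.
$$

Choose $(\Sigma',G')\in\mathcal U(k,b,\tau,M)$ to minimize $\|S-\Sigma'\|_{(k)}$. Then $X=\Sigma'-\Sigma$ satisfies $\|X\|_{(k)}\le2\omega$.

Apply Step 2 to $G$, taking $J$ to be the set of all firms. Let $\Omega$ be the indicator matrix of $\bigcup_c\Gamma_c\times V_c$, a set that contains $G$. Define $\Omega'$ from $G'$ in the same way. By Lemma 3, every matrix $Y$ satisfies

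$$
\|\Omega\circ Y\|\le\sqrt b\,\|Y\|_{(k)}\le\sqrt b\,\|Y\|,
$$

and likewise for $\Omega'$. Now write

$$
X=\Omega\circ X+\Omega'\circ X-\Omega\circ\Omega'\circ X+(1-\Omega)\circ(1-\Omega')\circ X.
$$

The norms of the first three terms sum to at most $2\omega(2\sqrt b+b)$. The last term is supported outside both networks, so its absolute row and column sums are at most $2\tau$. Hence $\|X\|\le6b\omega+2\tau$. □

### A.5 Proof of Proposition 2

***Proof.*** Put $r=\lfloor(d-1)/2\rfloor$ and $\theta=c\min\{1/r,1/\sqrt T\}$, where $c$ is a small absolute constant. Take disjoint sets $I_1,I_2$ of $r^2$ firms each, and split $I_2$ into $r$ parts of size $r$.

Independently for each $i\in I_1$, draw a fair sign $\xi_i$ and a set $F_i$ containing one uniform member of each part. Link $i$ to $F_i$, and put $\sigma_{ij}=\sigma_{ji}=\theta\xi_i$ for $j\in F_i$. All variances are one, and all other covariances are zero.

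Let $\mathcal E_i$ be the event that each member of $I_2$ lies in at most $2r$ of the sets $F_{i'}$ with $i'\ne i$. Then $P(\mathcal E_i)\ge1-r^2e^{-r/3}\ge1/2$. On $\mathcal E_i$, for every value of $F_i$, all degrees are at most $d$ and

$$
\|\Sigma-I\|\le\theta\sqrt{r(2r+1)}\le1/2.
$$

If none of the events $\mathcal E_i$ holds, replace the parameter by $\Sigma=I$ with no links.

Fix $i$. Condition on $Q$ and on all $(F_{i'},\xi_{i'})$ with $i'\ne i$, and suppose that $\mathcal E_i$ holds and $i\notin Q$. The auxiliary data then do not depend on $(F_i,\xi_i)$.

The coordinates other than $i$ have a fixed covariance matrix that is at least $I/2$. They can therefore be written as $v/\sqrt2$ plus independent Gaussian noise of fixed law, where $v\sim N(0,I)$ and

$$
\mathrm{Cov}(u_i,v)=z:=\sqrt2\,\theta\xi_i\mathbf 1_{F_i}.
$$

Observing $(u_i,v)$ is at least as informative as observing the data. Its density $f_z$ satisfies $\int f_zf_{z'}/f_0=(1-z^\intercal z')^{-1}$, by Gaussian integration.

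Let $F_i'$ be an independent copy of $F_i$, so that $|F_i\cap F_i'|\sim\mathrm{Bin}(r,1/r)$. For either value of $\xi_i$, the $\chi^2$ divergence of the $T$-sample mixture from $f_0^{\otimes T}$ is

$$
E\big(1-2\theta^2|F_i\cap F_i'|\big)^{-T}-1
\le Ee^{4T\theta^2|F_i\cap F_i'|}-1
\le\exp(e^{4c^2}-1)-1.
$$

For small $c$, the two mixtures are within $1/2$ in total variation. Every guess of $\xi_i$ is then wrong with conditional probability at least $1/4$.

Finally, $(\Sigma\mathbf 1_{I_2})_i=\theta r\xi_i$ on $\mathcal E_i$, and $P(\mathcal E_i,\ i\notin Q)\ge1/4$. The Bayes risk is therefore at least

$$
r^{-2}\sum_{i\in I_1}E\big[\big((\check\Sigma-\Sigma)\mathbf 1_{I_2}\big)_i^2\big]\ge\theta^2r^2/16.\qquad\square
$$

### A.6 Proof of Corollary 1

***Proof.*** Let

$$
h_*=\max\big\{T^{1/(2\alpha+2)},\ (\pi T)^{1/(2\alpha+1)}\big\}.
$$

Then $h_*^{-\alpha}=\psi_\alpha=\min\{h_*,\sqrt{h_*/\pi}\}/\sqrt T$.

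(i) Link firms whose positions differ by at most $h=\lceil h_*\rceil$. The links among covered firms are observed. Assumption 2 holds with $k=4h+1$, $b=4$ and $\tau=c_0(5+2/\alpha)h^{-\alpha}$. Theorem 1 gives the claim.

(ii) Use the reduction of Section A.3 with $k=\lfloor h_*\rfloor$. Its exponent satisfies $0<\kappa\le t/(2\alpha+1)<t/2$, so the conditions of Theorem 2 hold, and $\psi\asymp\psi_\alpha$.

Order the firms uniformly at random subject to placing $D$ first. Since $\theta=o(k^{-\alpha-1})$, condition (5) holds for large $N$. The reduction can generate the positions of the covered firms. It assigns uniformly chosen distinct positions in $\{1,\dots,|D|\}$ to the $q_1$ covered members of $D$, and uniformly chosen distinct positions above $|D|$ to the other $q_2$ covered firms. The rest of the proof is unchanged. □

### A.7 Proof of Corollary 2

***Proof.*** Positive definiteness follows from $\|\widehat\Sigma-\Sigma\|\le e<\rho_0$. Put

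$$
\Lambda=\Sigma_y^{-1/2}(\Phi+\widehat\Sigma)\Sigma_y^{-1/2},\qquad x=\Sigma_y^{-1/2}\mathbf 1.
$$

The eigenvalues of $\Lambda$ lie in $[1-e/\rho_0,\,1+e/\rho_0]$. The ratio of the portfolio's true variance to the minimum variance is

$$
\frac{\|\Lambda^{-1}x\|^2\,\|x\|^2}{(x^\intercal\Lambda^{-1}x)^2}.
$$

Kantorovich's inequality states that $(y^\intercal\Lambda y)(y^\intercal\Lambda^{-1}y)\le\frac{(a+a')^2}{4aa'}\|y\|^4$ when the eigenvalues lie in $[a,a']$ with $a>0$. Taking $y=\Lambda^{-1/2}x$ bounds the ratio by $(1-e^2/\rho_0^2)^{-1}$. □
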